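# Order Parameters for Target Curves on the Image Lattice: Exact Limits on the Value of High Level Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuille, Coughlan, Wu and Zhu showed that the detectability of a road is governed by an order parameter $K$, provided the competing paths form a tree and avoid the road. We remove both restrictions. On the image lattice we identify an order parameter whose sign decides whether an approximate, or generic, prior finds the road. When the generic prior is an exponential tilt of the true one, it either attains the Bayes risk or loses the road completely. For two moves and gamma distributed filter responses we compute this threshold and the Bayes risk exactly. A comparison theorem turns the threshold into explicit bounds for every filter. For weak cues and any number of moves, a generic prior with the correct variance $\sigma^2$ has order parameter $(D^2-\Delta v^2)/(2\sigma^2)$ to leading order. Here $D$ is the Kullback-Leibler divergence between the on-road and off-road responses, and $\Delta v$ is the error in the mean direction of the road.

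**Keywords:** Bayesian inference, curve detection, order parameters, directed polymers

## 1. Introduction

How accurately must we know the shape statistics of a curve in order to find it in clutter? If the curve stands out clearly then a crude model should do. If it is faint then a crude model may prefer a chance alignment in the background. This paper locates the boundary between these two cases on the pixel lattice.

Yuille et al. (2001) posed this question for the road model of Geman and Jedynak (1996). Their Theorem 4 says that the Bayes risk tends to zero exactly when
$$K=D(P_{\rm on}\|P_{\rm off})+D(P_H\|U)-\log Q \tag{1}$$
is positive, where $P_H$ is the prior on the $Q$ possible moves and $U$ is uniform. A generic prior $P_G$ satisfying their Amari condition lowers $K$ by $D(P_H\|P_G)$. This gives an easy regime where both priors work, a challenging regime where only $P_H$ works, and an ultra regime where neither does. The proof requires distractors which form a tree and are disjoint from the road. Yuille and Coughlan (2000) allow overlaps, but still on a tree. In an image a path can leave the road and rejoin it many times. For the lattice, Yuille et al. give expected counts of distractors and simulations.

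Later rigorous work has mainly concerned testing whether a path is present (Arias-Castro et al., 2008; Berger and Peres, 2013; Chatterjee and Zeitouni, 2018). Locating the path has been studied in physics as the pinning of a directed polymer. Kim and Lamacraft (2024) give simulations and scaling arguments that the planar problem has no transition in the signal strength. McCulloch and Nahum (2026) use renormalization and simulations to study misspecified models in higher dimensions.

The work closest to our solvable example is by Gerbino et al. (2026). They study the posterior of a walker's current position, and observe that inverse gamma measurements lead to the log-gamma polymer of Seppäläinen (2012). We claim no priority for this measurement model, for its stationary forward recursion (Lemma 3), or for the growth rate which follows directly from that recursion.

Our contribution is to the decision problem. We prove a sharp criterion for the success of a generic prior on the lattice, with all overlapping paths included (Theorem 1). We then obtain the exact threshold and the exact Bayes risk in the gamma model (Theorems 3 and 4), bounds for arbitrary filters (Theorem 5), and a universal threshold for weak cues (Theorem 6). The last result covers the three-move pyramid simulated by Yuille et al.

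Section 2 sets up the decision problem. Section 3 introduces the lattice order parameter and solves the gamma model. Section 4 treats general filters. The appendices contain the technical estimates.

## 2. Bayesian Decision Theory on the Lattice

We first describe the ensemble of problem instances and then the loss function.

### 2.1. The Road and the Image

The road starts at $X_0=0$ and occupies pixel $X_n=t_1+\dots+t_n$ of row $n\le N$. The moves $t_n\in\{0,\dots,Q-1\}$, with $Q\ge2$, are i.i.d. with distribution $P_H$. Up to a shear, $Q=3$ is the pyramid of Yuille et al. All priors are strictly positive.

Given the road, the filter responses $y(n,x)$ are independent, with distribution $P_{\rm on}$ if $x=X_n$ and $P_{\rm off}$ otherwise. We call the pair $(P_{\rm on},P_{\rm off})$ a *filter*. We write $L(n,x)$ for the likelihood ratio $dP_{\rm on}/dP_{\rm off}$ at $y(n,x)$. The two distributions are assumed to be distinct and mutually absolutely continuous, with
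$$D(P_{\rm on}\|P_{\rm off})<\infty,\qquad E_0[1/L]<\infty .$$
Here $E_0$ is expectation for an image of pure clutter, and $E$ is expectation for an image containing a road. These conditions hold for all distinct, strictly positive distributions on a finite alphabet.

An observer with prior $P_G$ gives a path $\gamma$ from the origin the weight
$$\prod_{n=1}^N P_G(\gamma_n-\gamma_{n-1})\,L(n,\gamma_n).$$
Let $Z^G_N(x)$ be the total weight of the paths ending at $x$, and let $Z^G_N=\sum_xZ_N^G(x)$. Normalizing the weights gives the observer's posterior $M_G$. The true posterior is $M_H$.

### 2.2. The Loss Function

On the lattice no rule finds the entire road. Indeed, suppose the positions in all even rows are revealed. The odd rows then pose i.i.d. subproblems with positive Bayes error, so the chance of solving them all is exponentially small.

We therefore take the loss to be the *fraction of segments $(X_{n-1},X_n)$ that are misidentified*. The observer reports, for each $n$, the most probable $n$th segment under $M_G$. Let $R_N(G)$ be the risk of this rule, so that $R_N(H)$ is the Bayes risk. We also use the *overlap* between the road and a posterior sample,
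$$\omega_N(G)=\frac1N\sum_{n=1}^N E\,M_G(\gamma_n=X_n).$$
For $G=H$, the $n$th term equals $E\sum_xM_H(\gamma_n=x)^2$.

## 3. Road Tracking

### 3.1. The Lattice Order Parameter

The posterior is decided by a competition between paths that keep returning to the road and paths that see only clutter. We define their growth rates, and the *lattice order parameter*, by
$$\kappa_G=\lim_{N\to\infty}\frac{E\log Z_N^G(X_N)}N,\qquad f_G=\lim_{N\to\infty}\frac{E_0\log Z^G_N}N,\qquad \mathcal K_G=\kappa_G-f_G. \tag{2}$$

Some notation is needed to work with these rates. Let $\Pi_G$ be the law of the first $N$ rows when the road has prior $P_G$. Let $\Pi_G^+$ be their joint law with $X_N$, and let $\Pi_0$ be the law of pure clutter. Write $z(i,j)$ for the total weight of the paths from $(i,X_i)$ to $(j,X_j)$, with the factors of rows $i+1,\dots,j$.

The on-road law of $L$ is the size-biased version of its off-road law, so it is stochastically larger. We can therefore couple the image to a field $L^0$ of pure clutter, with $L=L^0$ off the road and $L\ge L^0$ on it, independently in different rows.

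**Lemma 1.** *The limits (2) exist and are finite.*

*(i) The numbers $\kappa_H$, $-f_G$ and $\kappa_H-\kappa_G$ are, respectively, both the limits and the infima over $N$ of*
$$\tfrac1N D(\Pi_H\|\Pi_0),\qquad \tfrac1N D(\Pi_0\|\Pi_G),\qquad \tfrac1N D(\Pi_H^+\|\Pi_G^+).$$

*(ii) In probability, uniformly in $0\le i\le j\le N$,*
$$\log z(0,j)=j\kappa_G+o(N),\qquad \log z(i,j)\le (j-i)\kappa_G+o(N).$$

*(iii) In the field $L^0$, the $\ell$-step paths leaving $(j,x)$ have total weight $e^{\ell f_G+o(N)}$. This holds in probability, uniformly in $j,\ell\le N$ and $|x|\le N^2$. It also holds for paths run backwards.*

The proof is in Appendix A.

### 3.2. High-Low on the Lattice

We call $P_G$ a *tilt* of $P_H$ if $P_G(t)\propto e^{ht}P_H(t)$ for some $h$. For example, the uniform prior is a tilt of the maximum entropy prior with any given mean move. For $Q=2$ every prior is a tilt of every other. A tilt multiplies the weight of a path by a function of its endpoint, and so
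$$\kappa_G=\kappa_H-D(P_H\|P_G)\qquad\text{for tilts.} \tag{3}$$

We first show that changes at the ends of a path are forgotten once it touches the road. A *contact* is a row $n$ with $\gamma_n=X_n$. Let $M^\circ$ be the conditional law of the road given the image and $X_N$. Consider any path law of the form
$$M(\gamma)\propto b(\gamma_0)\,b'(\gamma_N)\prod_{n=1}^NP_H(\gamma_n-\gamma_{n-1})\prod_{n=1}^{N-1}L(n,\gamma_n), \tag{4}$$
where $b,b'$ may depend on the image, on $X_N$, and on independent randomness.

**Lemma 2.** *Let $d_n$ be the total variation distance between the laws of the $n$th segment under $M$ and $M^\circ$. Let $\mathcal E_n$ be the event that a sample from $M$ has a contact in some row $\le n-1$ and in some row $\ge n$. Then $E d_n\le 1-\Pr(\mathcal E_n)$. The most probable $n$th segments under $M$ and $M^\circ$ have error probabilities differing by at most $2Ed_n$.*

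**Proof:** Condition on the image, $X_N$, $b$ and $b'$. The sample $\gamma$ and the road are then independent, with laws $M$ and $M^\circ$. On $\mathcal E_n$, exchange their pieces between the first and last contacts. This involution preserves $\mathcal E_n$ and the product of the two weights, and it exchanges the $n$th segments. The two segment laws therefore agree when restricted to $\mathcal E_n$, which proves the first claim. For the second, the $M^\circ$-probability of the mode of $M$ is within $2d_n$ of the largest possible value. □

**Theorem 1.** *For every filter and all priors $P_H,P_G$:*

*(a) If $\mathcal K_G<0$, then $R_N(G)\to1$ and $\omega_N(G)\to0$.*

*(b) If $\mathcal K_G>0$, then $\liminf\omega_N(G)>0$.*

*(c) If $\mathcal K_G>0$ and $P_G$ is a tilt of $P_H$, then $R_N(G)$ and the Bayes risk $R_N(H)$ converge to the same limit $R^*$.*

**Proof:** By Lemma 1, the paths whose last contact is $j$ have total weight at most
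$$\exp\{j\kappa_G+(N-j)f_G+o(N)\}. \tag{5}$$
Since $Z_N^G\ge z(0,N)$ and $L\ge L^0$, we also have $Z_N^G\ge\exp\{N\max(\kappa_G,f_G)-o(N)\}$.

(a) Fix $\delta>0$. With probability tending to one, (5) shows that paths with a contact after row $\delta N$ have exponentially small $M_G$-mass. This gives $\omega_N(G)\to0$. The most probable $n$th segment has mass at least $1/(Q^2N)$, so for $n>\delta N$ it is not the true one.

(b) The variables $\Delta_n=\log(L/L^0)(n,X_n)$ are i.i.d., nonnegative and integrable. For any $u>0$, the paths with at most $\delta N$ contacts have total weight at most
$$\exp\Big\{Nf_G+\delta Nu+\sum_n(\Delta_n-u)_++o(N)\Big\}.$$
Choose $u$, and then $\delta$, so that $E(\Delta_1-u)_++\delta u<\mathcal K_G$. These paths then have vanishing $M_G$-mass.

(c) Now $M_G$ has the form (4). Row $0$ is a contact. By (5), the last contact exceeds $(1-\delta)N$ with probability tending to one, for each $\delta>0$. Lemma 2 gives $R_N(G)-R^\circ_N\to0$, where $R_N^\circ$ is the Bayes risk when $X_N$ is revealed.

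Let $r(i,j)$ be the Bayes error for a segment when the road position is revealed $i$ rows before it and $j$ rows after it. By the Markov property, more distant rows and positions are then irrelevant. Hence $r$ is nondecreasing in both arguments, and has a limit $R^*$ as $i,j\to\infty$. It follows that $R_N^\circ=N^{-1}\sum_nr(n-1,N-n)\to R^*$. Finally, $R_N^\circ\le R_N(H)\le R_N(G)$. □

The next theorem relates $\mathcal K$ to the tree parameter (1).

**Theorem 2.** *We always have $f_G<0$ and $\kappa_H>0$. Moreover $\mathcal K_H>\max(K,0)$, and the Bayes risk converges to a limit $R^*<1$.*

**Proof:** The two strict signs are established at the end of Section 4.2, without using this theorem. Keeping only the road in $Z_N^G(X_N)$ gives
$$\kappa_G\ge D(P_{\rm on}\|P_{\rm off})+\sum_tP_H(t)\log P_G(t). \tag{6}$$
For $G=H$ the right side is $K$. So $\mathcal K_H>\max(K,0)$, and Theorem 1(b,c) applies with $G=H$. Each pixel is entered by at most $Q$ segments, so $1-R_N(H)\ge\omega_N(H)/Q$. □

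Under the Amari condition, the right side of (6) is the generic order parameter of Yuille et al. Their three regimes therefore change as follows.

(I) The *Ultra Regime* is empty.

(II) The *Challenging Regime* is $\mathcal K_G<0$. The generic model finds a vanishing fraction of the road.

(III) The *Easy Regime* is $\mathcal K_G>0$, and contains the easy regime of the tree. If the generic prior is a tilt, high level knowledge does not reduce the limiting risk at all.

### 3.3. The Exact Order Parameter for Gamma Responses

Let $Q=2$, $P_H(1)=p$ and $q=1-p$. Write $g_c$ for a gamma variable of shape $c$ and unit scale, with different occurrences independent. The *gamma filter* with parameter $a>0$ has response $g_a$ on the road and $g_{a+1}$ off it. Thus $L=a/y$ and $D(P_{\rm on}\|P_{\rm off})=\log a-\psi(a)$, where $\psi=\Gamma'/\Gamma$. Put
$$\alpha=pa,\qquad\beta=qa,\qquad A_0=g_\alpha/g_{\beta+1},\qquad A_1=g_\beta/g_{\alpha+1}.$$

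For a random positive function $F$ on $\mathbb Z$, let $\rho(x)=pF(x-1)/(qF(x))$. We say that $F$ is *stationary about $X$* if the $\rho(X+j)$ are independent, distributed as $A_0$ for $j\le0$ and as $1/A_1$ for $j\ge1$.

Let $b$ be stationary about $0$, with $b(0)=1$, and independent of the road and the image. Each step away from $0$ multiplies $b$ by an independent copy of $(p/q)A_1$ or $(q/p)A_0$. These factors are nonconstant and have mean one, so $E\,b(x)^{1/2}$ decays geometrically in $|x|$. Hence $b$ decays exponentially almost surely, and $E\log\sum_xb(x)<\infty$. Define
$$F_0=b,\qquad F_{n+1}(x)=L(n+1,x)\{pF_n(x-1)+qF_n(x)\}.$$

The next lemma combines the beta-gamma argument of Seppäläinen (2012) with the idea of a product measure carrying a randomly moving shock (Belitsky and Schütz, 2002).

**Lemma 3.** *For every $n$, $F_n$ is stationary about $X_n$. Moreover,*
$$\kappa_H=\frac1a+p\{\log\alpha-\psi(\alpha+1)\}+q\{\log\beta-\psi(\beta+1)\}. \tag{7}$$

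**Proof:** Assume the first claim for $n$, and let $\rho$ denote the ratios of $F_n$. For $x=X_{n+1}+j$ put $B_j=\rho(x)/(1+\rho(x))$.

Given the move $t_{n+1}$, the $B_j$ are independent. Whatever the move, $B_j$ is Beta$(\alpha+1,\beta)$ for $j>0$ and Beta$(\alpha,\beta+1)$ for $j<0$. The variable $B_0$ has the first law if $t_{n+1}=1$ and the second otherwise. Relative to Beta$(\alpha,\beta)$, these laws have densities $u/p$ and $(1-u)/q$. After averaging over the move, $B_0$ is therefore Beta$(\alpha,\beta)$ and is still independent of the others.

Set $U_j=y(n+1,x)B_j$ and $V_j=y(n+1,x)(1-B_j)$. At every pixel, the shape of $y$ is the sum of the two beta parameters. So all the $U_j,V_j$ are independent gamma variables. The shapes of $(U_j,V_j)$ are $(\alpha+1,\beta)$, $(\alpha,\beta)$ and $(\alpha,\beta+1)$ for $j>0$, $j=0$ and $j<0$ respectively. The recursion reads
$$F_{n+1}(x)=\alpha F_n(x-1)/U_j=\beta F_n(x)/V_j .$$
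The new ratio at $x$ is thus $U_j/V_{j-1}$. These ratios have the required joint law.

Given $t_{n+1}=1$, the increment of $\log F_n(X_n)$ is $\log(\alpha/U_0)$. Its mean is
$$\log\alpha-\psi(a)-\{\psi(\alpha+1)-\psi(a+1)\}=\log\alpha-\psi(\alpha+1)+1/a.$$
The other move is symmetric, so $E\log F_N(X_N)$ is $N$ times the right side of (7).

Finally, $F_N\ge Z_N^H$. The pair formed by the image and $X_N=x$ has density $Z^H_N(x)$ with respect to $\Pi_0$. Therefore
$$E\Big[\frac{F_N(X_N)}{Z_N^H(X_N)}\,\Big|\,b\Big]=\sum_{x=0}^NE_0[F_N(x)\mid b]\le\sum_xb(x).$$
By Jensen's inequality, $E\log F_N(X_N)-E\log Z_N^H(X_N)$ is bounded in $N$. □

We can now say exactly when high level knowledge helps.

**Theorem 3.** *For the gamma filter, let $P_G(1)=p'=1-q'$. Let $\theta\in(0,a+1)$ solve $\psi(\theta)-\psi(a+1-\theta)=\log(p'/q')$. Then*
$$\mathcal K_G=\frac1a+p\{\psi(\theta)-\psi(\alpha+1)\}+q\{\psi(a+1-\theta)-\psi(\beta+1)\}. \tag{8}$$
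*This is positive when*
$$\psi(\alpha)-\psi(\beta+1)<\log(p'/q')<\psi(\alpha+1)-\psi(\beta),$$
*and negative outside the corresponding closed interval. In particular, the uniform prior attains the limiting Bayes risk if $a|2p-1|<1$, and its risk tends to one if $a|2p-1|>1$.*

**Proof:** Theorem 2.4 of Seppäläinen (2012) concerns i.i.d. pixel weights $1/g_{a+1}$. It states that the total weight of the paths with a fraction $s$ of moves equal to $1$ grows almost surely at the exponential rate
$$\inf_{0<\vartheta<a+1}\{-s\psi(\vartheta)-(1-s)\psi(a+1-\vartheta)\}.$$
The rate with a free endpoint is obtained by maximizing over $s$. Indeed, there are only $N+1$ endpoints, and the concentration bound (12) of Appendix A applies to each. By superadditivity, the mean log weight at each endpoint is at most $N$ times its rate. Including the prior and the factor $a$, we obtain
$$f_G=\sup_{s}\inf_\vartheta\big[s\{\log ap'-\psi(\vartheta)\}+(1-s)\{\log aq'-\psi(a+1-\vartheta)\}\big].$$

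The two expressions in braces are convex in $\vartheta$. One decreases, the other increases, and they are equal at $\theta$. Choosing $s$ so that the derivative vanishes at $\theta$ gives a saddle point. Hence $f_G$ is their common value. Write it as $p$ times the first plus $q$ times the second. Then (3) and (7) give (8).

The right side of (8) is strictly concave in $\theta$. It vanishes at $\theta=\alpha$ and at $\theta=\alpha+1$, because $\psi(c+1)-\psi(c)=1/c$. Since $\log(p'/q')$ increases with $\theta$, this gives the stated interval. The uniform prior has $\theta=(a+1)/2$, which lies in $(\alpha,\alpha+1)$ exactly when $|\alpha-\beta|<1$. Now apply Theorem 1. □

For example, take $a=2$ and a uniform generic prior. Formula (1) places both $p=0.7$ and $p=0.8$ in the ultra regime. On the lattice the first is easy and the second is challenging.

### 3.4. The Exact Bayes Risk

The best estimate of a segment uses the image on both sides of it. We will see that the forward and backward recursions interlace to form a single random walk.

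**Theorem 4.** *For $t\in\{0,1\}$, let $u_t$ be the probability that all partial products of an independent sequence $A_t,A_{1-t},A_t,\dots$ are less than one. For the gamma filter,*
$$R^*=1-pu_1^2-qu_0^2 .$$
*When $p=1/2$, so that $\alpha=a/2$, this becomes*
$$R^*=1-\exp\left\{\frac2\pi\int_{-\infty}^{\infty}\log\left(1-\frac{|\Gamma(\alpha+\frac12+i\tau)|^2}{\Gamma(\alpha)\Gamma(\alpha+1)}\right)\frac{d\tau}{1+4\tau^2}\right\}. \tag{9}$$

**Proof:** Use (4) with the stationary $b$ and with $b'(x)=\tilde b(X_N-x)$, where $\tilde b$ is an independent copy of $b$. Put $n=\lfloor N/2\rfloor$.

We first check that these end weights are forgotten. By Lemma 1, the total weight is at least $z(0,N)/L(N,X_N)=e^{N\kappa_H+o(N)}$. The functions $b,\tilde b$ are bounded, and $\max_{k\le N}|\log L(k,X_k)|=o(N)$. So the paths with first contact $i$ and last contact $j$ have weight at most
$$\exp\{(j-i)\kappa_H+(N-j+i)f_H+o(N)\}.$$
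Paths with no contact and $|\gamma_0|\le N^2$ have weight at most $e^{Nf_H+o(N)}$. The remaining paths with no contact have mean weight, given $b$ and $\tilde b$, at most $\sup\tilde b\sum_{|x|>N^2}b(x)$. This is superexponentially small.

Since $\mathcal K_H>0$, we conclude that $\Pr(\mathcal E_n)\to1$. By Lemma 2 and the proof of Theorem 1(c), $1-R^*$ is the limiting probability that the true $n$th segment has the largest weight under $M$.

The segment $(x,x')$ has weight $F_{n-1}(x)P_H(x'-x)\tilde F(x')$, where $\tilde F$ collects $b'$ and rows $n,\dots,N-1$. The reflection $(k,x)\mapsto(N-k,X_N-x)$ preserves the model, so Lemma 3 also applies to the reflected $\tilde F$. The ratios of $F_{n-1}$ about $X_{n-1}$, the ratios of $\tilde F$ about $X_n$, and the move $t_n$ are independent. This is because they depend on disjoint sets of moves, recentred rows and end weights.

Order the segments by $x+x'$, so that their types $x'-x$ alternate. To the right of the true segment, successive weights have the ratios
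$$(x,x)\to(x,x+1):\ \frac{p\tilde F(x+1)}{q\tilde F(x)}\sim A_0,$$
$$(x,x+1)\to(x+1,x+1):\ \frac{qF_{n-1}(x+1)}{pF_{n-1}(x)}\sim A_1 .$$
To the left, they have the ratios
$$(x,x)\to(x-1,x):\ \frac{pF_{n-1}(x-1)}{qF_{n-1}(x)}\sim A_0,$$
$$(x,x+1)\to(x,x):\ \frac{q\tilde F(x)}{p\tilde F(x+1)}\sim A_1 .$$
Each outward step from a segment of type $t$ thus multiplies the weight by an independent $A_t$. Given $t_n=t$, the true segment is the heaviest with probability $u_t^2$. This proves the first formula.

For $p=1/2$ the logarithms of the partial products form a random walk $S_k$ with continuous i.i.d. steps. The Sparre Andersen identity (Feller, 1971, XII.7) gives $u_0=u_1=\exp\{-\sum_k\Pr(S_k>0)/k\}$. We have
$$Ee^{\zeta S_1}=\frac{\Gamma(\alpha+\zeta)\Gamma(\alpha+1-\zeta)}{\Gamma(\alpha)\Gamma(\alpha+1)}.$$
At $\zeta=\frac12+i\tau$ this is the ratio $\varphi(\tau)\in(0,1)$ appearing in (9). Laplace inversion along this line gives
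$$\Pr(S_k>0)=\frac1{2\pi}\int\frac{\varphi(\tau)^k\,d\tau}{\frac12+i\tau}=\frac1\pi\int\frac{\varphi(\tau)^k\,d\tau}{1+4\tau^2}.$$
Dividing by $k$ and summing proves (9). □

The risk (9) is a smooth function of $a$, including at the point where the tree parameter $K$ changes sign. On the lattice, the jump occurs in the risk of the *generic* observer, which passes from $R^*$ to $1$.

## 4. Order Parameters for General Filters

Measured filter responses need not be gamma distributed. In this section we show that this matters little, especially when the cues are weak.

### 4.1. Comparing Two Filters

Let $P_s=sP_{\rm on}+(1-s)P_{\rm off}$. Its Fisher information is
$$J(s)=E_0\frac{(L-1)^2}{1-s+sL},\qquad 0<s<1 .$$
Let $J_-$ and $J_+$ be the infimum and supremum of $J$. The next proof adapts the "less noisy" ordering of channels (Körner and Marton, 1977; Makur and Polyanskiy, 2018). Polyanskiy and Wu (2020) used this ordering for other reconstruction problems.

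**Theorem 5.** *Suppose that two filters satisfy $J(s)\ge J'(s)$ for all $s$. Then each of $\kappa_H$, $-f_G$, $\kappa_H-\kappa_G$ and $\omega_N(H)$ is at least as large for the first filter as for the second. The same is true of $\mathcal K_G$ when $P_G$ is a tilt of $P_H$.*

*In particular, let $Q=2$. For any filter, $\mathcal K_G$ is at least the value of (8) at $a=1/J_-+1$. If $J_+<1$, it is at most the value of (8) at $a=1/J_+-1$.*

**Proof:** Change the filter one pixel at a time. Condition on all the other observations, including $X_N$ when it is observed. Their law does not depend on the filter at the chosen pixel. Neither does the conditional law of the road.

Consider any of the divergences in Lemma 1(i). By the chain rule, the chosen pixel contributes an average of terms $D(P_s\|P_{s'})$, where $s$ and $s'$ are the conditional probabilities of being on the road under the two laws. Differentiating twice in $s$ shows that
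$$D(P_s\|P_{s'})=\int_{s'}^s(s-u)J(u)\,du. \tag{10}$$
This is monotone in $J$.

For the overlap, let $\pi$ be the conditional probability of $\{X_n=x\}$. Let $c$ be the conditional covariance of its indicator with the indicator that the chosen pixel is on the road. By Bayes' rule, observing the pixel changes $\pi$ to $\pi+c(L-1)/(1-s+sL)$. This has mean square $\pi^2+c^2J(s)$, which is again monotone. The claim about tilts follows from (3).

It remains to bound $J$ for the gamma filter. The function $J$ is convex, with endpoint values $1/(a-1)$ and $1/a$ when $a>1$. So $J\le1/(a-1)$. For any statistic $\phi$, the Cauchy-Schwarz inequality gives
$$J(s)\ge\frac{(\int\phi\,dP_{\rm on}-\int\phi\,dP_{\rm off})^2}{\mathrm{Var}_{P_s}\phi}.$$
Taking $\phi=y$ yields $J(s)\ge1/(a+1-s^2)\ge1/(a+1)$. Taking $\phi$ to be an indicator shows that $J_->0$ for every filter. □

For two moves and any filter, the uniform prior therefore attains the limiting Bayes risk if $|2p-1|<J_-/(1+J_-)$. It fails if $J_+<1$ and $|2p-1|>J_+/(1-J_+)$. The first filter in Table 1 of Yuille et al. has $J_-=0.16$ and $J_+=1/6$. For that filter the two bounds are $4/29$ and $1/5$.

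### 4.2. Weak Cues

Consider a sequence of models with $Q$ fixed and all prior probabilities bounded away from zero. We say that the cues are *weak, of strength $\varepsilon$*, if $\varepsilon\to0$ and $J_\pm/\varepsilon\to1$. This holds for the gamma filters as $a\to\infty$. It also holds whenever $\sup|L-1|\to0$, with $\varepsilon=E_0(L-1)^2$. By (10), $D(P_{\rm on}\|P_{\rm off})\sim\varepsilon/2$.

Let $v_H,v_G$ be the means and $\sigma_H^2,\sigma_G^2$ the variances of a move under the two priors.

**Theorem 6.** *For weak cues of strength $\varepsilon$,*
$$\kappa_H\sim\frac{\varepsilon^2}{12\sigma_H^2},\qquad f_G\sim-\frac{\varepsilon^2}{24\sigma_G^2},$$
*and both $\liminf_N\omega_N(H)$ and $\limsup_N\omega_N(H)$ are asymptotic to $\varepsilon/(3\sigma_H^2)$.*

*If $\sigma_G/\sigma_H\to1$ and $v_G-v_H=O(\varepsilon)$, then, whether or not $P_G$ is a tilt,*
$$\mathcal K_G=\frac{D(P_{\rm on}\|P_{\rm off})^2-(v_G-v_H)^2}{2\sigma_H^2}+o(\varepsilon^2). \tag{11}$$
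*If $|v_G-v_H|/\varepsilon\to\infty$, then eventually $\mathcal K_G<0$.*

For the simple random walk, the asymptotics of $f_G$ are due to Nakashima (2019).

**Proof:** The Gaussian filter $P_{\rm off}=N(0,1)$, $P_{\rm on}=N(\sqrt\varepsilon,1)$ satisfies $\varepsilon/(1+\varepsilon/4)\le J\le e^\varepsilon-1$, by the two arguments just used for the gamma filter. Any weak filter therefore lies between Gaussian filters with parameters $\varepsilon(1+o(1))$.

Appendix B proves the first three assertions for Gaussian filters. It also proves that $\kappa_H-\kappa_G=o(\varepsilon^2)$ when $v_G=v_H$ and $\sigma_G/\sigma_H\to1$. Theorem 5 transfers all four statements to general filters.

Now let $P_{G'}$ be the tilt of $P_G$ with mean $v_H$. Since $\log(P_{G'}/P_G)$ is affine in the move, $\kappa_G=\kappa_{G'}-D(P_{G'}\|P_G)$. Under the hypotheses of (11), we have $\kappa_{G'}=\kappa_H+o(\varepsilon^2)$, and Taylor expansion gives
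$$D(P_{G'}\|P_G)=\frac{(v_G-v_H)^2}{2\sigma_H^2}+o(\varepsilon^2).$$
Since $\frac1{12}+\frac1{24}=\frac18$, this proves (11). In all cases $\kappa_{G'}\le\kappa_H$, and Pinsker's inequality gives $D(P_{G'}\|P_G)\ge c(v_G-v_H)^2$. This proves the last assertion. □

Every fixed filter has $J_->0$, so it dominates all sufficiently weak Gaussian filters. Theorems 5 and 6 then give $\kappa_H>0$ and $f_G<0$, which completes the proof of Theorem 2.

Equation (11) has a simple reading. *A generic model with the right variance finds a faint road if its error in the mean direction is below $D(P_{\rm on}\|P_{\rm off})$, and loses the road if the error is above this value*, to leading order. The tree theory charges the full divergence $D(P_H\|P_G)$ for a wrong prior. On the lattice, a generic prior with the correct mean and variance loses nothing at leading order, even if $D(P_H\|P_G)$ is far larger than $\mathcal K_H$.

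## 5. Summary and Conclusions

We have extended the order parameter theory of road detection to the image lattice, with all overlapping paths included. The Bayes observer always finds a positive fraction of the road. A generic observer undergoes a sharp transition at $\mathcal K_G=0$, and for tilted priors its risk jumps from the Bayes risk to one. We located this transition exactly for gamma responses with two moves, bounded it for all two-move models, and found its universal form for weak cues.

We have not treated the boundary case $\mathcal K_G=0$, priors with Markov dependence between moves, or the weak cue threshold when the variance is wrong. Our decision rules are based on posterior marginals. The single path of highest reward, used in the simulations of Yuille et al., is a different estimator and may have a different threshold.

## Appendix A: Growth Rates

This appendix proves Lemma 1.

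The pairs consisting of $t_n$ and row $n$, recentred at $X_n$, are i.i.d. Also $z(i,k)\ge z(i,j)z(j,k)$. The mean of $\log z(0,N)$ is bounded below by the contribution of the road. It is bounded above by
$$CN+D(\Pi_H\|\Pi_0)\le N\{C+D(P_{\rm on}\|P_{\rm off})\}.$$
Kingman's theorem gives $j^{-1}\log z(0,j)\to\kappa_G$, almost surely and in mean. Together with $z(i,j)\le z(0,j)/z(0,i)$, this proves (ii).

By Jensen's inequality $E_0\log Z_N^G$ is superadditive, so $f_G$ exists and is the supremum of the normalized means. For concentration we follow Comets et al. (2003). Let $Z^{(n)}$ be $Z_N^G$ with the likelihood ratios of row $n$ replaced by one. Then $W=Z_N^G/Z^{(n)}$ is an average of the $L(n,x)$, with coefficients independent of row $n$. So $E_0W=1$ and $E_0[1/W]\le E_0[1/L]$, which bounds every moment of $\log W$.

When the rows are revealed in order, the $n$th martingale difference of $\log Z_N^G$ equals that of $\log W$. Burkholder's inequality gives
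$$E_0|\log Z_N^G-E_0\log Z_N^G|^k\le C_kN^{k/2},\qquad k\ge2. \tag{12}$$
The same proof applies with a fixed endpoint. A union bound over the polynomially many triples $(j,x,\ell)$ proves (iii). Backward paths have the same law by reflection.

For (i), the densities of $\Pi_G$ and $\Pi_G^+$ with respect to $\Pi_0$ are $Z^G_N$ and $Z_N^G(x)$. This identifies the limits of the second and third sequences. For the first, $E\log Z_N^H-E\log Z_N^H(X_N)$ is the conditional entropy of $X_N$ given the image, which lies in $[0,\log QN]$.

It remains to see that the first and third limits are infima. Given the early rows, the law of the later rows is a mixture of translates of the original law. The chain rule and convexity therefore make $D(\Pi_H\|\Pi_0)$ subadditive. Next cut $kN$ rows into $k$ blocks, and record the displacement and the recentred image of each. These records are i.i.d. under either prior, and they determine the image and $X_{kN}$. By data processing, $D(\Pi^+_H\|\Pi^+_G)$ for $kN$ rows is at most $k$ times its value for $N$ rows. □

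## Appendix B: The Weak Cue Limit

This appendix proves the statements about Gaussian filters used in Theorem 6.

Let $\mathcal Z_T$ be the value at $(T,0)$ of the solution of $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\xi$, with space-time white noise $\xi$ and initial value $1$. Its Wiener chaos kernels are products of heat kernels. We use three published results.

* For every $r>0$, $T^{-1}\log E\mathcal Z_T^r\to(r^3-r)/24$ (Ghosal and Lin, 2023, Corollary 1.4 of the arXiv version).
* $T^{-1}E\log\mathcal Z_T\to-1/24$. This follows from the tail bounds of Corwin and Ghosal (2020) for $(\log\mathcal Z_T+T/24)/T^{1/3}$, which are uniform in large $T$.
* Consider multilinear polynomials in independent standardized variables with uniformly integrable squares, indexed by cells of vanishing volume. Suppose that the rescaled coefficients of each degree converge in $L^2$, and that the high degrees are uniformly negligible in $L^2$. Then the polynomials converge in law to the corresponding Wiener chaos series (Caravenna et al., 2017, Theorem 2.3).

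Until Step 5 we work with one prior, of mean $v$ and variance $\sigma^2$. Put $m=\lceil\sigma^2/\varepsilon^2\rceil$ and $N=Tm$, with $T\ge2$ an integer. Let $p_n$ be the law of $X_n$. The local central limit theorem, and the bound
$$p_n(x)\le Cn^{-1/2}e^{-c(x-vn)^2/n}, \tag{13}$$
hold uniformly over priors bounded away from zero.

**Step 1: Fixed $T$.** This is the intermediate disorder limit of Alberts et al. (2014). Let $\hat Z$ denote either $Z_N$, or $Z_m(x)/p_m(x)$ with $|x-vm|\le A\sqrt m$. Thus $\hat Z$ is the average of $\prod_nL(n,\gamma_n)$ over a free walk or a bridge. Expand it in the variables $L-1$, which have variance $e^\varepsilon-1$. The part of degree $k$ has second moment
$$(e^\varepsilon-1)^k\sum_{n_1<\dots<n_k}\Pr(\gamma_{n_i}=\gamma'_{n_i}\text{ for all }i)\le\frac{C^k}{\Gamma((k+1)/2)}, \tag{14}$$
where $\gamma,\gamma'$ are independent copies of the walk or bridge, and $C$ may depend on $T$ or $A$.

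To see (14), bound each transition probability of $\gamma'$ by (13). Each gap of length $g$ contributes $C(g+1)^{-1/2}$. A bridge has one additional gap and a factor $1/p_m(x)\le C\sqrt m$. The resulting Dirichlet sum is at most $C^km^{k/2}/\Gamma((k+1)/2)$, and $\varepsilon\sqrt m$ is bounded.

For fixed $k$, the same estimate shows that terms with a gap below $\delta m$, or a centred displacement above $\sqrt m/\delta$, are negligible as $\delta\to0$. The local limit theorem applies to the remaining terms. Rescale by $(n,x)\mapsto(n/m,(x-vn)/(\sigma\sqrt m))$. Since $\varepsilon\sqrt m/\sigma\to1$, the coefficients converge in $L^2$ to the joint densities of Brownian motion. For bridges with converging rescaled endpoints, they converge to those of the Brownian bridge. In particular, $Z_N$ is bounded in $L^2$ and converges in law to $\mathcal Z_T$.

We also need a lower tail bound, for which we use Talagrand's argument as in Moreno Flores (2014). Let $V$ count the rows where $\gamma$ and $\gamma'$ agree. Applying (14) with $2\varepsilon$ gives $Ee^{2\varepsilon V}\le C$. Regarding $\hat Z$ as a function of the Gaussian responses, we obtain
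$$E_0[\hat Z^2|\nabla\log\hat Z|^2]=E[\varepsilon Ve^{\varepsilon V}]\le C .$$
By the Paley-Zygmund and Markov inequalities, the set $S=\{\hat Z\ge\frac12,\ |\nabla\log\hat Z|\le C'\}$ has probability at least $c>0$ for a large constant $C'$. Convexity of $\log\hat Z$ gives $\log\hat Z(y)\ge-\log2-C'\operatorname{dist}(y,S)$. By Gaussian concentration and the $L^2$ bound, every moment of $\log\hat Z$ is bounded uniformly in $\varepsilon$.

**Step 2: Upper bounds on $\kappa$ and $-f$.** For $1<r<2$, Lemma 1(i) and Jensen's inequality give
$$m\kappa\le\frac{E_0[Z_N\log Z_N]}T\le\frac{\log E_0Z_N^r}{(r-1)T},\qquad mf\ge\frac{E_0\log Z_N}T .$$
By Step 1 we may let $\varepsilon\to0$ and replace $Z_N$ by $\mathcal Z_T$. Then let $T\to\infty$ and $r\downarrow1$. This gives $\limsup m\kappa\le\frac1{12}$ and $\liminf mf\ge-\frac1{24}$.

**Step 3: Matching lower bounds.** We use fractional moments and coarse graining, as in Comets and Vargas (2006) and Lacoin (2010). Fix $0<r<1$, and divide $\mathbb Z$ into boxes of $\lceil\sqrt m\rceil$ sites. Let $Z_n(\mu)$ be the total weight of paths with initial distribution $\mu$. Let $Z_n(\mu;B)$ be the part ending in box $B$. We claim that
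$$E_0Z_N(\mu)^r\le C_rE_0Z_N^r \tag{15}$$
for every $\mu$ supported in one box, with $C_r$ independent of $T$ and $\varepsilon$.

Let $\nu$ be uniform on a box. By (13), $\mu*p_m$ is at most a sum of translates of $\nu$ with coefficients $Ce^{-cj^2}$, $j\in\mathbb Z$. Average over the first $m$ rows by Jensen's inequality, and use subadditivity of $u\mapsto u^r$. This gives
$$E_0Z_N(\mu)^r\le C_rE_0Z_{N-m}(\nu)^r.$$

In the other direction, $Z_N\ge\sum_{x\in B}Z_m(x)h(x)$. Here $B$ is the box containing $\lfloor vm\rfloor$, and $h(x)$ is the weight of all continuations from $(m,x)$. Given $h$, this sum has mean at least $c|B|^{-1}\sum_{x\in B}h(x)$. By the bridge case of Step 1, its $L^2$ norm is at most a constant times its mean. The Paley-Zygmund inequality gives $E_0Z_N^r\ge cE_0Z_{N-m}(\nu)^r$, which proves (15).

Let $\lambda=\sup_\mu\sum_BE_0Z_N(\mu;B)^r$, where $\mu$ ranges over distributions supported in one box. Apply (15) to the boxes within $T^2$ boxes of the mean endpoint. Apply Jensen's inequality and (13) to the others. Then
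$$\lambda\le C_rT^2E_0Z_N^r+\sum_{|j|>T^2}Ce^{-crj^2/T}.$$
Consequently $\limsup_{\varepsilon\to0}\log\lambda\le T(r^3-r)/24+o(T)$.

Decompose paths according to their boxes in rows $N,2N,\dots,kN$. The normalized weight within a box is independent of all later rows. Induction therefore gives $E_0Z_{kN}^r\le\lambda^k$. By Jensen's inequality, $\log E_0Z_{kN}^r$ is at least $rE_0\log Z_{kN}$. Since $E_0Z_{kN}^r=EZ_{kN}^{r-1}$, it is also at least $-(1-r)E\log Z_{kN}$. Hence
$$mf\le\frac{\log\lambda}{rT},\qquad m\kappa\ge-\frac{\log\lambda}{(1-r)T}.$$
Let $\varepsilon\to0$ and then $T\to\infty$. Finally let $r\downarrow0$ in the first bound and $r\uparrow1$ in the second. With Step 2, this proves $mf\to-\frac1{24}$ and $m\kappa\to\frac1{12}$.

**Step 4: The overlap.** The mutual information between the road and the image is $N\varepsilon/2-D(\Pi_H\|\Pi_0)$. Its derivative in $\varepsilon$ is half the minimum mean square error for the indicator of the road (Guo et al., 2005). That error is $N(1-\omega_N(H))$. So $N^{-1}D(\Pi_H\|\Pi_0)$ has derivative $\omega_N(H)/2$, which is nondecreasing in $\varepsilon$.

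Every limit point of $\omega_N(H)/2$ therefore lies between the difference quotients of $\kappa_H$ over $[(1-\delta)\varepsilon,\varepsilon]$ and $[\varepsilon,(1+\delta)\varepsilon]$. By Step 3 these are asymptotic to $(2\mp\delta)\varepsilon/(12\sigma_H^2)$. Letting $\delta\to0$ gives the stated overlap.

**Step 5: Priors with the same mean.** Suppose that $v_G=v_H=v$ and $\sigma_G/\sigma_H\to1$, and define $m$ using $\sigma_H$. Write $\hat Z_x^H,\hat Z_x^G$ for the normalized bridge weights. Lemma 1(i) gives
$$0\le m(\kappa_H-\kappa_G)\le\sum_xp^H_m(x)\Big\{\log\frac{p_m^H(x)}{p_m^G(x)}+E_0\Big[\hat Z^H_x\log\frac{\hat Z_x^H}{\hat Z_x^G}\Big]\Big\}.$$
We bound the expression in braces in three ranges.

First, it is always at most $Cm$, because the two weights of any path have ratio at most $C^m$.

Second, suppose that $|x-vm|\le cm$ for a small constant $c$. Tilt each prior to have mean $x/m$. This leaves its bridge law unchanged and keeps the prior bounded away from zero. The moment bounds of Step 1, which need only that $\varepsilon\sqrt m$ is bounded, then bound the second term by a constant. The local limit theorem for the tilted walk gives $p_m^G(x)\ge c'm^{-1/2}e^{-C(x-vm)^2/m}$. So the expression is at most $C\{1+(x-vm)^2/m\}$.

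Third, suppose that $|x-vm|\le A\sqrt m$. The first term tends to zero uniformly, by the local limit theorem. The two bridge weights are expansions in the same variables. Along any sequence of converging rescaled endpoints, their coefficients have the same $L^2$ limits. Thus $\hat Z_x^H-\hat Z_x^G\to0$ in $L^2$, uniformly in $x$. The moment bounds on the logarithms imply that $\log(\hat Z^H_x/\hat Z^G_x)\to0$ in $L^2$. By Cauchy-Schwarz, the second term also tends to zero.

Sum these bounds using (13), let $\varepsilon\to0$, and then let $A\to\infty$. This gives $m(\kappa_H-\kappa_G)\to0$, as required. □
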